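# Causal Proportional Hazards Estimation with a Binary Instrumental Variable in a Cohort of Survivors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) analyses of survival data often use cohorts recruited long after the instrument was assigned. Among the survivors, the instrument is no longer independent of the unmeasured confounders. We determine what such a cohort reveals about the causal hazard ratio when a proportional hazards model is assumed for the compliers alone. The other compliance classes, the mortality before recruitment and the original distribution of the instrument are unrestricted. With $K$ compliance classes ($K=3$, or $K=2$ under one-sided noncompliance), at most $K$ hazard ratios are compatible with the data, and this number is attained. In the model without covariates we construct $K$ estimates, one of which is uniformly within order $n^{-1/(2K)}$ of the truth, and we prove that no list of fixed length does better. The hazard ratio is point identified outside an explicit exceptional family. It is also point identified whenever the noncompliers share the compliers' baseline hazard up to an arbitrary frailty. For regular cases we give an asymptotically normal regression estimator that allows continuous covariates. In contrast, kappa weighting with the cohort's instrument propensity can return a hazard ratio of $1$ when the truth is $1/2$ or $2$.

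*Keywords*: Complier hazard ratio; Left truncation; Mendelian randomization; Minimax rate; Partial identification; Survivor bias.

## 1 Introduction

An instrumental variable (IV) makes it possible to estimate a treatment effect despite unmeasured confounding. With a binary instrument and a binary treatment, the effect that can be recovered is the one among compliers, whose treatment follows the instrument (Angrist et al., 1996; Imbens and Rubin, 1997). The argument requires the instrument to be as good as randomized in the population that is sampled.

This requirement often fails in survival studies. In Mendelian randomization the instrument is assigned at conception, while subjects are recruited in middle or old age. Stensrud (2017) discusses a study of an alcohol-related genotype in men aged 70 to 89, drawn from birth cohorts in which about 56% of men reached age 75. If the exposure affects mortality, the two instrument groups have lost different people before follow-up begins. Selection on the treatment received has a similar effect (Swanson et al., 2015).

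Existing corrections for survivor bias use additional structure or additional data. Vansteelandt et al. (2018a,b) worked with additive hazards models, in which the IV conditions can persist in the risk sets. Stensrud (2017) treated the hazard ratio by calibrating a parametric frailty distribution to twin data.

For the Cox model without such selection, Loeys and Goetghebeur (2003), Cuzick et al. (2007) and Li and Gray (2016) estimated complier hazard ratios. Wang et al. (2023) and Tedesco et al. (2025) considered population hazard ratios, and Crommen et al. (2025) allowed dependent censoring. The closest work is that of Kianian et al. (2019). They inserted the kappa weights of Abadie (2003) into the partial likelihood score, so that only the compliers need a model. For left-truncated data they proposed, in their Section 2.6, to compute the weights from the instrument propensity in the truncated sample. We show that this extension is inconsistent. The weights need the propensity in the source population, and that depends on subjects who died before anyone was observed.

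In this work we show that the complier Cox model itself almost determines the missing propensity. Each trial value of the propensity produces a weighted survival curve for each treatment. We measure their departure from proportional hazards by a statistic of the type introduced by Gill and Schumacher (1987). Our main observation is that this statistic, as a function of the trial value, is a quadratic plus the Stieltjes transform of a nonnegative measure. Under confounding its third derivative is therefore positive, whatever the survival distributions of the noncompliers. This gives the sharp number of compatible hazard ratios and the minimax rate of estimation. It also bounds the error caused by a departure from proportional hazards.

Several ingredients have precedents. Elbers and Ridder (1982) used proportional hazards to identify latent heterogeneity. Henry et al. (2014) described the ambiguity in nonparametric mixtures with unknown weights, and Jochmans et al. (2017) removed it by tail restrictions, which a bounded follow-up window does not provide. Slow polynomial rates are known for parametric mixtures (Heinrich and Kahn, 2018), and estimation by short lists is used in robust statistics (Charikar et al., 2017). We know of no earlier finite identification theorem or minimax result for a causal hazard ratio under survivor selection.

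Section 2 presents the model, the identification results, the estimators and their large sample properties. Section 3 gives a cohort compatible with three hazard ratios, and Section 4 concludes. Proofs are in the appendices.

## 2 Causal Proportional Hazards Models under Survivor Selection

### 2.1 Potential Outcomes Framework

In the source population, let $X$ be a covariate vector and $V$ a binary instrument. Let $D_0,D_1$ be the binary potential treatments and $T_0,T_1$ the potential survival times without and with treatment. The treatment received is $D=D_V$. The class $G$ records whether a subject is a *complier* ($D_1>D_0$), an *always-taker* ($D_0=D_1=1$) or a *never-taker* ($D_0=D_1=0$). We abbreviate these as co, at and nt.

Let $T$ be the survival time, $L$ the entry time, $C$ the censoring time and $R$ an indicator of willingness to participate. Put $W=\min(T,C)$ and $\delta=I(T\le C)$. The *cohort* consists of the subjects with $R=1$ and $L\le W$. We observe $n$ independent copies of $O=(L,W,\delta,D,X,V)$ from the cohort. We write $\Pr$ for the source population and $P$, $E$ for the cohort. Let $Y(t)=I(L\le t\le W)$ and $N(t)=I(W\le t,\delta=1)$, and fix a window $\mathcal T=[\tau_0,\tau_1]$ with $\tau_0<\tau_1$.

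**Assumptions (A1)–(A6).**

- (A1) *Independence:* $(D_0,D_1,T_0,T_1)\perp V\mid X$.
- (A2) *Exclusion:* $T=T_D$.
- (A3) *First stage:* $\pi_0(X)=\Pr(V=1\mid X)\in(0,1)$ and $\Pr(G=\mathrm{co}\mid X)>0$.
- (A4) *Monotonicity:* $D_1\ge D_0$.
- (A5) *Sampling:* $(L,C)\perp(V,D_0,D_1,T_0,T_1)\mid X$. The probability of $R=1$ given all the other variables is a positive function $p(G,D,X)$.
- (A6) *Follow-up:* $\Pr(L\le t\le C\mid X)>0$ for all $t\in\mathcal T$. Each $T_d$ has a density given $(G,X)$, and $\Pr(T_d>\tau_1\mid G=\mathrm{co},X)>0$.

Assumptions (A1)–(A4) are the usual IV conditions, imposed on the source population only. Ordinary left truncation is the case $R\equiv1$. The functions $\pi_0$ and $p$ are unknown and otherwise unrestricted.

### 2.2 Model Formulation

Let $h(t;d,X)$ be the hazard of $T_d$ among compliers. We assume

$$h(t;d,X)=h_0(t)\exp(\beta d+\gamma^TX),\qquad t\in\mathcal T,\tag{1}$$

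where $h_0>0$ is unspecified. The estimand is $\beta$. The window may be arbitrarily short, and no model is imposed outside it.

We set $K=3$ in the general model and $K=2$ in the model without always-takers. A value of $\beta$ is *compatible* with a law of $O$ if some source population satisfying (A1)–(A6) and (1) with that value generates the law. We say that $\beta$ is *point identified* if only one value is compatible.

### 2.3 Identification

Fix a stratum $X=x$ and suppress the conditioning on it. For a trial propensity $\pi\in[0,1]$ and $d=0,1$, define

$$k_d(\pi)=(2d-1)I(D=d)(V-\pi),$$

$$y_d(\pi,t)=E\{k_d(\pi)Y(t)\},\qquad f_d(\pi,t)\,dt=E\{k_d(\pi)\,dN(t)\}.$$

Within each treatment group, $k_d(\pi)$ is proportional to Abadie's weight computed with propensity $\pi$.

To see what these weights do, let

$$c_d(t)=p(\mathrm{co},d,x)\Pr(G=\mathrm{co},T_d\ge t).$$

Define $e_1(t)$ in the same way for treated always-takers and $e_0(t)$ for untreated never-takers. Appendix A shows that $y_d=qg_d$ and $f_d=-q\,\partial_tg_d$, where $q(t)>0$ does not depend on $\pi$ and

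$$\begin{aligned}g_1(\pi,t)&=(1-\pi)\pi_0\,c_1(t)-(\pi-\pi_0)\,e_1(t),\\ g_0(\pi,t)&=\pi(1-\pi_0)\,c_0(t)+(\pi-\pi_0)\,e_0(t).\end{aligned}\tag{2}$$

The noncompliers cancel at $\pi=\pi_0$. Any other value adds noncompliers to one treatment group and subtracts them from the other.

Define the observable functions

$$r_d(t)=E\{I(D=d)Y(t)\},\qquad v_d(t)=P\{V=1\mid D=d,Y(t)=1\}.$$

Then $y_d(\pi,t)=(2d-1)r_d(t)\{v_d(t)-\pi\}$. Both weighted risk sets are positive throughout $\mathcal T$ exactly when $\pi$ lies in

$$\mathcal I=\Big(\max_{\mathcal T}v_0,\ \min_{\mathcal T}v_1\Big),$$

an interval that contains $\pi_0$. For $\pi\in\mathcal I$, let

$$\Lambda_d(\pi,t)=\int_{\tau_0}^t\frac{f_d(\pi,s)}{y_d(\pi,s)}\,ds.$$

Call $\pi$ a *proportional point* if $\Lambda_1(\pi,\cdot)=\theta\Lambda_0(\pi,\cdot)$ for some $\theta>0$. By (1) and (2), $\pi_0$ is a proportional point with $\theta=e^\beta$. Every proportional point is a zero of

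$$H(\pi)=\int_{\mathcal T}y_0y_1\,(\Lambda_0\,d\Lambda_1-\Lambda_1\,d\Lambda_0)=\int_{\mathcal T}(y_0\Lambda_0f_1-y_1\Lambda_1f_0)\,dt.\tag{3}$$

Put $H_3=H$ and $H_2=H/(1-\pi)$. Finally, let $\Delta_d(t)=v_d(t)-v_d(\tau_0)$ and

$$\omega=\sum_{d=0}^1\int_{\mathcal T}r_d(t)f_{1-d}(\pi_0,t)\Delta_d(t)^2\,dt.$$

We call the stratum *confounded* if $\omega>0$. This happens exactly when some ratio $e_d/c_d$ is nonconstant on $\mathcal T$. In other words, some noncomplier class has a different hazard from the compliers on the same treatment.

**Lemma 1.** *Assume (A1)–(A6) and that the complier hazards are positive. Model (1) is not required. There are a polynomial $Q$ of degree at most two and an integrable function $m\ge0$, vanishing on $\mathcal I$, such that*

$$H(\pi)=Q(\pi)+\int_0^1\frac{m(z)}{z-\pi}\,dz,\qquad\pi\in\mathcal I.\tag{4}$$

*On $\mathcal I$ we have $H_3'''\ge3\omega$, and $H_2''\le-\omega$ if there are no always-takers. If $\omega=0$, then $\Lambda_0$ and $\Lambda_1$ do not depend on $\pi$, and $H_K$ is a polynomial of degree less than $K$.*

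**Theorem 1** (Finite identification). *At most $K$ values of $\beta$ are compatible with any law of $O$. For $K=2$ and $K=3$, this bound is attained even if $R\equiv1$ and (1) holds from time zero.*

The next result shows that multiple values are exceptional. Call a stratum *regular* if $\pi_0$ is its only proportional point and $H'(\pi_0)\ne0$. Consider the following condition on a stratum.

(M) Each noncomplier class is either absent, or survives past $\tau_1$ with positive probability and has a hazard whose ratio to $h_0$ is nonincreasing on $\mathcal T$.

Condition (M) holds when all classes have proportional hazards, as in the model of Cuzick et al. (2007). More generally, it holds when each noncomplier has hazard $h_0$ multiplied by a frailty with an arbitrary distribution, because Laplace transforms are log-convex.

**Theorem 2** (Point identification). *Assume (A1)–(A6) and (1).*

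*(a) If (M) holds on a set of strata of positive probability, then $\beta$ is point identified. Every confounded stratum satisfying (M) is regular.*

*(b) In any stratum, $\pi_0$ is the only proportional point unless*

$$e_0(t)=\frac{\sigma\,g_1(\pi,t)^{1/\theta}-\pi(1-\pi_0)c_0(t)}{\pi-\pi_0},\qquad t\in\mathcal T,\tag{5}$$

*for some $\pi\ne\pi_0$ and $\sigma,\theta>0$. Hence $\beta$ is point identified unless (5) holds in almost every stratum.*

In (a), the competing populations need not satisfy (M). In (b), the curve $e_0$ is unrestricted by the model, whereas (5) confines it to a three-parameter family once $\pi_0,c_0,c_1,e_1$ are given.

### 2.4 Estimation

We first consider the model without covariates. With discrete covariates the procedure applies within a stratum. Choose the time unit so that $\tau_1-\tau_0=1$, and fix $\nu\in(0,1/4)$. Define

$$\hat y_d(\pi,t)=\frac1n\sum_ik_{di}(\pi)Y_i(t),\qquad \hat F_d(\pi,t)=\frac1n\sum_ik_{di}(\pi)\{N_i(t)-N_i(\tau_0)\}.$$

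The log hazard ratio implied by a trial propensity is measured by

$$b(\pi)=\log\frac{\max\{\nu,\int_{\mathcal T}\Lambda_1(\pi,t)\,dt\}}{\max\{\nu,\int_{\mathcal T}\Lambda_0(\pi,t)\,dt\}}.$$

Obtain $\hat\Lambda_d$, $\hat H_K$ and $\hat b$ by substituting $\hat y_d$ for $y_d$ and $d\hat F_d$ for $f_d\,dt$. The procedure is as follows.

1. Compute the interval $\hat{\mathcal I}=\{\pi\in[0,1]:\hat y_d(\pi,t)\ge\nu\text{ for }d=0,1\text{ and }t\in\mathcal T\}$.
2. Choose $\hat\pi_1,\dots,\hat\pi_K\in\hat{\mathcal I}$ to minimize
$$B(\pi_1,\dots,\pi_K)=\max_{\pi\in\hat{\mathcal I}}\ \min_{j\le K}\Big\{\max_{z\in[\pi,\pi_j]}|\hat H_K(z)|-|\hat H_K(\pi)|\Big\},$$
where $[\pi,\pi_j]$ is the segment joining the two points.
3. Report $\hat\beta_j=\hat b(\hat\pi_j)$ for $j=1,\dots,K$. If $\hat{\mathcal I}$ is empty, report zeros.

If $|\hat H_K|$ has at most $K$ local minimizers, they solve Step 2 with $B=0$. Otherwise Step 2 disregards the shallowest valleys. The whole calculation concerns one function of one variable and needs no smoothing.

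### 2.5 A Modified Weighting Scheme for Regression

For general covariates, suppose as in Kianian et al. (2019) that $\pi_0(x)=\psi(\alpha_0,x)$ is logistic in $(1,x^T)$. Regressing $V$ on $X$ in the cohort does not estimate $\alpha_0$. We estimate it jointly with $\boldsymbol\beta=(\beta,\gamma^T)^T$ from the proportional hazards restriction.

Let $Z=(D,X^T)^T$, $\vartheta=(\boldsymbol\beta,\alpha)$ and $k_i(\alpha)=(2D_i-1)\{V_i-\psi(\alpha,X_i)\}$. Let $\Phi(t,z)$ be the function

$$a\mapsto\cos\{a^T(t,z)\}+\sin\{a^T(t,z)\},$$

regarded as an element of $L^2$ of the standard normal law. Define $U_n(\vartheta)=n^{-2}\sum_{i,j}\Psi_{ij}(\vartheta)$, where

$$\Psi_{ij}(\vartheta)=k_i(\alpha)k_j(\alpha)\int_{\mathcal T}\{\Phi(t,Z_i)-\Phi(t,Z_j)\}Y_j(t)e^{\boldsymbol\beta^TZ_j}\,dN_i(t).$$

This is a weighted partial likelihood score with its denominators cleared and a richer set of test functions. Its norm has a closed form, since $\langle\Phi(t,z),\Phi(t',z')\rangle=\exp\{-\|(t,z)-(t',z')\|^2/2\}$.

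Let $\hat\vartheta$ minimize $\|U_n(\vartheta)\|^2$ over a compact set $\Theta$, subject to

$$\frac1n\sum_iI(X_i\in\mathcal R)\{I(D_i=d)k_i(\alpha)Y_i(t)-\nu\}\ge-n^{-1/4}\tag{6}$$

for $d=0,1$, all $t\in\mathcal T$ and all rectangles $\mathcal R$. The constraint excludes propensities that imply negative numbers of compliers. If it cannot be met, define $\hat\vartheta$ arbitrarily.

### 2.6 Generalization to Class-Dependent Entry and Censoring

Entry and dropout may depend on the latent class and on the treatment. Replace (A5) by the following assumption.

(A5′) $(R,L,C)\perp(V,T)\mid(G,D,X)$, and $\Pr(R=1,L\le t\le C\mid G=\mathrm{co},D,X)>0$ on $\mathcal T$.

Let $\lambda_{vd}$ be the observed hazard given $V=v$, $D=d$ and $X=x$. Put $\zeta_d=v_d(1-v_d)(\lambda_{1d}-\lambda_{0d})$, with $\zeta_d=0$ when a cell is empty.

**Proposition 1.** *Suppose that, on a set of strata of positive probability, the $\lambda_{vd}$ are integrable, the $v_d$ are continuous, and $\zeta_d(s)\{v_d(t)-v_d(s)\}<0$ whenever $s<t$ and $\zeta_d(s)\ne0$. Then at most three values of $\beta$ are compatible under (A5′).*

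The condition involves only the observed law. It says that, within a treatment group, the instrument group with the higher hazard goes on to lose share in the risk set.

### 2.7 Large Sample Results

For the estimator of Section 2.4 we use one condition.

(C1) $y_d(\pi_0,t)\ge2\nu$ and $h(t;d)\ge4\nu$ for $d=0,1$ and $t\in\mathcal T$.

It requires enough compliers and enough complier events. It imposes no smoothness and no separation between the classes. Let $\mathcal P_K$ be the set of populations without covariates that satisfy (A1)–(A6), (1) and (C1), with no always-takers if $K=2$.

**Theorem 3** (Upper bound). *(a) There is a constant $A$, depending only on $\nu$, such that for every population in $\mathcal P_K$, every $n$ and every $x>0$,*

$$P\Big\{\min_{j\le K}|\hat\beta_j-\beta|>A\big(\varepsilon+xn^{-1/2}\big)^{1/K}\Big\}\le Ae^{-x^2}\tag{7}$$

*holds with $\varepsilon=0$. More generally, (7) holds if (1) is replaced by $|\log\{h(t;1)/h(t;0)\}-\beta|\le\varepsilon\le1$ on $\mathcal T$.*

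*(b) At a fixed population in $\mathcal P_K$ with $\omega=0$ or $H'(\pi_0)\ne0$, and in particular under (M), we have $\min_j|\hat\beta_j-\beta|=O_p(n^{-1/2})$.*

Thus $K$ intervals of length $O(n^{-1/(2K)})$ form a confidence set that is valid uniformly over $\mathcal P_K$. The number of estimates and the rate are both optimal.

**Theorem 4** (Lower bound). *Let $K\in\{2,3\}$ and let $\nu$ be sufficiently small.*

*(a) No list of $K-1$ estimates has its distance to $\beta$ converging to zero in probability at every population in $\mathcal P_K$.*

*(b) There is $a>0$ such that, for every $n$, every $M$ and all estimates $\tilde\beta_1,\dots,\tilde\beta_M$,*

$$\sup_{\mathcal P_K}P\Big\{\min_{j\le M}|\tilde\beta_j-\beta|\ge\frac{a}{8M}\,n^{-1/(2K)}\Big\}\ge\frac12.$$

*(c) Every confidence set with coverage at least $3/4$ throughout $\mathcal P_K$ has expected Lebesgue measure at least $an^{-1/(2K)}/2$ at some population in $\mathcal P_K$.*

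The minimax rate is therefore $n^{-1/6}$ under two-sided noncompliance and $n^{-1/4}$ under one-sided noncompliance.

For the estimator of Section 2.5 we use two further conditions.

(C2) $X$ is bounded, $\pi_0=\psi(\alpha_0,\cdot)$, and the true value $\vartheta_0$ is interior to $\Theta$. In almost every stratum, $y_d(\pi_0,t)\ge2\nu$ for $d=0,1$ and $t\in\mathcal T$.

(C3) There is a measurable set $\mathcal X$ of regular strata such that $E\{(1,X^T)^T(1,X^T)I(X\in\mathcal X)\}$ is nonsingular.

By Theorem 2, (C3) holds if the covariates are not collinear and almost every stratum is confounded and satisfies (M).

**Theorem 5** (Asymptotic normality). *Under (A1)–(A6), (1), (C2) and (C3), $n^{1/2}(\hat\vartheta-\vartheta_0)\to_dN(0,\Omega)$, where $\Omega$ is given in (16). The estimator $\hat\Omega$ below is consistent.*

### 2.8 Variance Estimation

Let $\dot U_n$ be the derivative of $U_n$ at $\hat\vartheta$, and let $\dot U_n^*$ be its adjoint. Put $\hat J=\dot U_n^*\dot U_n$ and $\hat\chi_i=n^{-1}\sum_j\{\Psi_{ij}(\hat\vartheta)+\Psi_{ji}(\hat\vartheta)\}$. With $a^{\otimes2}=aa^T$, the plug-in estimator is

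$$\hat\Omega=\hat J^{-1}\Big\{\frac1n\sum_i(\dot U_n^*\hat\chi_i)^{\otimes2}\Big\}\hat J^{-1}.$$

It includes the uncertainty from recovering the source propensity.

## 3 A Cohort with Three Causal Hazard Ratios

Suppose that there are no covariates, everyone participates, $L\equiv3$ and $C\equiv4$. Let $\mathcal T=[3,4]$. The law of $O$ is specified by four curves $S_{vd}(t)\propto P(V=v,D=d,W\ge t)$ on $\mathcal T$, with a common constant of proportionality.

**Lemma 2.** *Let the $S_{vd}$ be nonnegative, nonincreasing and continuously differentiable. Suppose that*

$$S_{11}-\rho S_{01}=\sigma S^\theta,\qquad\rho S_{00}-S_{10}=\sigma S\tag{8}$$

*for some $\rho,\theta,\sigma>0$ and some $S:\mathcal T\to(0,1)$ with $S'<0$. Then this law is generated by a population satisfying (A1)–(A6), with $\pi_0=\rho/(1+\rho)$, in which (1) holds on $[0,\infty)$ with $e^\beta=\theta$.*

With $u=e^{-t}$, take

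$$S_{11}=3u-u^2,\qquad S_{01}=S_{00}=2u-2u^2,\qquad S_{10}=u-3u^2.\tag{9}$$

These curves are positive and decreasing on $\mathcal T$. Substitution gives three solutions of (8), each with $\sigma=2$.

| $\rho$ | Source propensity $\pi_0$ | Untreated complier survival | Treated complier survival | Hazard ratio |
|---|---|---|---|---|
| $1/2$ | $1/3$ | $u^2$ | $u$ | $1/2$ |
| $1$ | $1/2$ | $(u+u^2)/2$ | $(u+u^2)/2$ | $1$ |
| $3/2$ | $3/5$ | $u$ | $u^2$ | $2$ |

A treatment that halves the hazard, one that has no effect and one that doubles the hazard all produce the same cohort. By Theorem 1 there is no fourth value.

For a one-sided example, keep $S_{00}$ and $S_{10}$, and put $S_{01}=0$ and $S_{11}=2u^{3/2}$. Then $(\rho,\theta,S)=(1/2,3/4,u^2)$ and $(3/2,3/2,u)$ both solve (8).

Example (9) also shows why the cohort propensity cannot be used in the weights. Since $S_{11}+S_{10}=S_{01}+S_{00}$, that propensity is $1/2$. The corresponding kappa-weighted curves are $S_{11}-S_{01}$ and $S_{00}-S_{10}$, and they coincide. The limit of the weighted partial likelihood score is then a positive multiple of $(1-e^\beta)/(1+e^\beta)$, whose only root is $\beta=0$. The populations in the first and third rows satisfy the assumptions of Kianian et al. (2019, Section 2.6), so the estimator proposed there is inconsistent for them. The example concerns only their extension to left truncation.

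## 4 Concluding Remarks

Survivor selection leaves one unknown number in each covariate stratum, the source propensity of the instrument. A proportional hazards model for the compliers reduces the resulting ambiguity about the treatment effect to at most three values. Under common frailty models only one value remains. The rates $n^{-1/6}$ and $n^{-1/4}$ give the worst-case cost of not knowing the propensity.

The information comes from changes in the composition of the risk sets during follow-up. When events are rare these changes are small, and the constant in (7) is large. An external estimate of $\pi_0$, such as a genotype frequency at birth, is then valuable. The conclusions also rest on proportional hazards, although Theorem 3 limits the effect of a departure of size $\varepsilon$ to order $\varepsilon^{1/K}$.

We have not studied numerical performance. Efficient estimation at regular laws, and the minimax rate with continuous covariates, remain open.

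## Appendix A: Justification of (2) and Proofs of the Lemmas

Fix a stratum and put $q(t)=\Pr(L\le t\le C)/\Pr(R=1,L\le W)$. This function is positive and bounded on $\mathcal T$. By (A1)–(A5),

$$E\{I(V=v,D=d)Y(t)\}=q(t)S_{vd}(t),\qquad E\{I(V=v,D=d)\,dN(t)\}=-q(t)\,dS_{vd}(t),$$

where

$$S_{11}=\pi_0(c_1+e_1),\quad S_{01}=(1-\pi_0)e_1,\quad S_{00}=(1-\pi_0)(c_0+e_0),\quad S_{10}=\pi_0e_0.\tag{10}$$

Taking $g_1=(1-\pi)S_{11}-\pi S_{01}$ and $g_0=\pi S_{00}-(1-\pi)S_{10}$ gives (2). In particular, $f_d(\pi_0,t)/y_d(\pi_0,t)$ is the complier hazard.

With $w_d=e_d/c_d$, we have

$$v_1=\frac{\pi_0(1+w_1)}{\pi_0+w_1},\qquad v_0=\frac{\pi_0w_0}{1-\pi_0+w_0}.$$

Hence the $v_d$ are continuous and $v_0<\pi_0<v_1$. Also, $v_d$ is constant exactly when $w_d$ is constant. Since $r_d>0$ and $f_d(\pi_0,\cdot)>0$ almost everywhere, $\omega=0$ exactly when both $w_d$ are constant.

*Proof of Lemma 1.* We have $\Lambda_d(\pi,t)=\log\{g_d(\pi,\tau_0)/g_d(\pi,t)\}$ and $g_d=(2d-1)(S_{0d}+S_{1d})(v_d-\pi)$. Therefore

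$$\Lambda_d(\pi,t)=\Lambda_d^*(t)-\int_{v_d(\tau_0)}^{v_d(t)}\frac{dz}{z-\pi},\tag{11}$$

where $\Lambda_d^*$ does not depend on $\pi$.

Let $Q_{d,t}(\pi)=\{v_d(t)-\pi\}f_{1-d}(\pi,t)$, a polynomial of degree at most two. By (3),

$$H(\pi)=-\sum_d\int_{\mathcal T}r_d(t)Q_{d,t}(\pi)\Lambda_d(\pi,t)\,dt.\tag{12}$$

Substitute (11) into (12). The ratio $\{Q_{d,t}(\pi)-Q_{d,t}(z)\}/(z-\pi)$ is a polynomial of degree at most one in $\pi$. We may therefore replace $Q_{d,t}(\pi)$ by $Q_{d,t}(z)$ inside the $z$-integral, at the cost of a polynomial. This gives (4) with

$$m(z)=\sum_d\int_{\mathcal T}r_d(t)\,|v_d(t)-z|\,f_{1-d}(z,t)\,I\{z\text{ lies between }v_d(\tau_0)\text{ and }v_d(t)\}\,dt.$$

This function vanishes on $\mathcal I$.

By definition, $f_0$ is nondecreasing and $f_1$ is nonincreasing in its first argument. The term with $d=1$ involves only $z>\pi_0$, and the term with $d=0$ involves only $z<\pi_0$. In both terms, $f_{1-d}(z,t)\ge f_{1-d}(\pi_0,t)>0$. Thus $m\ge0$, and integrating in $z$ gives $\int m\ge\omega/2$. Since $|z-\pi|\le1$,

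$$H'''(\pi)=6\int\frac{m(z)}{(z-\pi)^4}\,dz\ge3\omega.$$

Without always-takers, $v_1\equiv1$ and $f_1(\pi,t)=(1-\pi)f_1(0,t)$. Each $Q_{d,t}(\pi)/(1-\pi)$ is then affine in $\pi$. The same substitution shows that $H_2$ is an affine function plus

$$\int\frac{m(z)}{(1-z)(z-\pi)}\,dz.$$

Now $m$ is supported to the left of $\mathcal I$, so $H_2''\le-2\int m\le-\omega$.

If $\omega=0$, both $v_d$ are constant. Then the integral in (11) and the function $m$ vanish. ∎

*Proof of Lemma 2.* Extend $S$ to a survival function on $[0,\infty)$ with positive hazard. Give the compliers survival functions $S$ without treatment and $S^\theta$ with treatment.

Give compliers, always-takers and never-takers probabilities proportional to $\sigma$, $\rho S_{01}(3)$ and $S_{10}(3)$. On $\mathcal T$, let the last two classes, when present, have survival functions $S_{01}(t)/S_{01}(3)$ and $S_{10}(t)/S_{10}(3)$. Extend these in any absolutely continuous way.

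Draw $V$ independently with $\pi_0=\rho/(1+\rho)$. Then $(c_0,c_1,e_1,e_0)\propto(\sigma S,\sigma S^\theta,\rho S_{01},S_{10})$. By (8), the four curves in (10) are a common multiple of the prescribed curves. ∎

## Appendix B: Proofs of Theorem 1, Theorem 2 and Proposition 1

*Proof of Theorem 1.* Suppose that $K+1$ populations, with distinct coefficients $\beta^{(j)}$, generate the same law of $O$. Choose a stratum in which the assumptions hold for all of them and their conditional laws of $O$ agree. Almost every stratum has this property.

The objects $\mathcal I$, $\Lambda_d$ and $H$ are then common to these populations. Each source propensity $\pi^{(j)}$ lies in $\mathcal I$, is a zero of $H_K$, and satisfies

$$e^{\beta^{(j)}}=\Lambda_1(\pi^{(j)},\tau_1)/\Lambda_0(\pi^{(j)},\tau_1).$$

So the $\pi^{(j)}$ are distinct, and $(\Lambda_0,\Lambda_1)$ depends on $\pi$. Lemma 1, applied to the first population, gives $\omega>0$. Thus the $K$th derivative of $H_K$ never vanishes on $\mathcal I$. By Rolle's theorem, $H_K$ has at most $K$ zeros, a contradiction.

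The two examples in Section 3 attain the bounds. ∎

*Proof of Theorem 2.* (a) Fix a stratum satisfying (M), and use $u=\Lambda_0(\pi_0,t)$ as the time scale. On this scale $\log c_d$ is affine. By (M), each $w_d$ is either identically zero or positive and log-convex.

Suppose that $\pi\ne\pi_0$ is a proportional point. By (2), one of $g_0,g_1$ has the form $c_d(a_1+a_2w_d)$ and the other has the form $c_{1-d}(a_3-a_2w_{1-d})$, where $a_1,a_2,a_3>0$. The first is log-convex, because sums of log-convex functions are log-convex. The second is log-concave, because $a_3-a_2w_{1-d}$ is positive and concave.

Since $\log g_1-\theta\log g_0$ is constant for some $\theta>0$, both logarithms must be affine. So each of $a_1+a_2w_d$ and $a_3-a_2w_{1-d}$ has the form $\sigma e^{\lambda u}$. For the second, concavity forces $\lambda=0$. For the first, $\lambda\ne0$ would make

$$\log w_d=\lambda u+\log(\sigma-a_1e^{-\lambda u})-\log a_2$$

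strictly concave, which is impossible. Hence both $w_d$ are constant and $\omega=0$.

We have shown that either $\pi_0$ is the only proportional point or the $\Lambda_d$ do not depend on $\pi$. In both cases, the display in the proof of Theorem 1 shows that every compatible coefficient equals $\beta$.

It remains to compute $H'(\pi_0)$. With $\Gamma=\Lambda_1-e^\beta\Lambda_0$,

$$H=\int_{\mathcal T}y_0y_1(\Lambda_0\,d\Gamma-\Gamma\,d\Lambda_0).\tag{13}$$

Under (1), $\Gamma(\pi_0,\cdot)=0$. Differentiating $\log g_d$ in (2) shows that $\varphi=\partial_\pi\Gamma(\pi_0,\cdot)$ is

$$\varphi(u)=\frac{w_1(u)-w_1(0)+e^\beta\{w_0(u)-w_0(0)\}}{\pi_0(1-\pi_0)}.$$

Consequently, with or without (M),

$$H'(\pi_0)=\int y_0y_1\{u\varphi'(u)-\varphi(u)\}\,du.\tag{14}$$

Under (M), $\varphi$ is convex and $\varphi(0)=0$. The integrand is nonnegative, and it vanishes almost everywhere only if $\varphi$ is linear. In that case both convex functions $w_d$ are affine. An affine function that is zero or log-convex is constant, so $\omega=0$. Hence $H'(\pi_0)>0$ in a confounded stratum.

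(b) At a proportional point, $g_0=\sigma g_1^{1/\theta}$ for some $\sigma,\theta>0$. If $\pi\ne\pi_0$, solving (2) for $e_0$ gives (5). The statement about $\beta$ follows as in (a). ∎

*Proof of Proposition 1.* Within each noncomplier class, (A1) and (A5′) make $V$ independent of $(R,L,C,T)$ given $X$, with mean $\pi_0$. These classes therefore contribute nothing to $y_d(\pi_0,\cdot)$ or $f_d(\pi_0,\cdot)$. It follows that $\pi_0\in\mathcal I$ is again a proportional point with ratio $e^\beta$.

Direct calculation gives

$$\frac{f_d(\pi,s)}{y_d(\pi,s)}=v_d(s)\lambda_{1d}(s)+\{1-v_d(s)\}\lambda_{0d}(s)+\frac{\zeta_d(s)}{v_d(s)-\pi}.$$

Insert this in (12) and divide polynomials as in Lemma 1. Up to a quadratic, $H(\pi)$ equals

$$\sum_d\iint_{s<t}\frac{-\zeta_d(s)\{v_d(t)-v_d(s)\}\,r_d(t)\,f_{1-d}\{v_d(s),t\}}{v_d(s)-\pi}\,ds\,dt.$$

The numerators are nonnegative. So $H'''>0$ on $\mathcal I$ unless $\zeta_0=\zeta_1=0$ almost everywhere, in which case the $\Lambda_d$ do not depend on $\pi$. The proof of Theorem 1 now applies. ∎

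## Appendix C: Proofs of Theorem 3 and Theorem 4

*Proof of Theorem 3.* The letter $A$ denotes constants depending only on $\nu$. Let $F_d(\pi,t)=\int_{\tau_0}^tf_d(\pi,s)\,ds$. Let $\xi_n$ be the supremum of $|\hat y_d-y_d|+|\hat F_d-F_d|$ over $d$, $\pi\in[0,1]$ and $t\in\mathcal T$.

In the cohort, $Y(t)=I(L\le t)-I(W<t)$. Hence $\xi_n$ is bounded by a sum of a fixed number of Kolmogorov distances between empirical and true subdistribution functions. Each such distance exceeds $xn^{-1/2}$ with probability at most $2e^{-2x^2}$ (Massart, 1990). Thus $P(\xi_n>Axn^{-1/2})\le Ae^{-x^2}$, and (a) will follow from the deterministic inequality

$$\min_j|\hat\beta_j-\beta|\le A(\varepsilon+\xi_n)^{1/K}.\tag{15}$$

We use three elementary bounds. The total variations in $t$ of $F_d$ and $\hat F_d$ are at most 1, that of $y_d$ is at most 2, and $1-\pi\ge y_1(\pi,t)$.

*Step 1: the true propensity.* The $\Lambda_d(\pi_0,\cdot)$ are the complier cumulative hazards. By (C1), they are at most $1/(2\nu)$, and their integrals over $\mathcal T$ are at least $2\nu$. Hence $|b(\pi_0)-\beta|\le\varepsilon$.

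The total variation of $\Gamma(\pi_0,\cdot)$ is at most $(e^\varepsilon-1)/(2\nu)$. By (13), $|H_K(\pi_0)|\le A\varepsilon$.

Both $|\beta|$ and $|\hat\beta_j|$ are at most $A$. So it suffices to prove (15) when $\xi_n\le\nu/2$.

*Step 2: uniform approximation.* Now $\pi_0\in\hat{\mathcal I}\subset\mathcal I$, and $y_d\ge\nu/2$ on $\hat{\mathcal I}\times\mathcal T$. There the functions $1/y_d$, $\Lambda_d$ and $y_d\Lambda_d$ have supremum norm and total variation in $t$ at most $A$. Write

$$\hat\Lambda_d-\Lambda_d=\int(\hat y_d^{-1}-y_d^{-1})\,d\hat F_d+\int y_d^{-1}\,d(\hat F_d-F_d).$$

Integrating the second term by parts shows that this is at most $A\xi_n$ in absolute value. The same decomposition applies to each term of (3), with integrand $y_d\Lambda_d$ and integrator $F_{1-d}$. Hence

$$\sup_{\hat{\mathcal I}}\big(|\hat H_K-H_K|+|\hat b-b|\big)\le A\xi_n.$$

*Step 3: the selected points.* By Lemma 1 and Rolle's theorem, $\hat{\mathcal I}$ is a union of at most $K$ closed intervals on which $H_K$ is monotone. Choose a minimizer $\pi_j$ of $|H_K|$ on each, repeating points if necessary. For $\pi$ in the $j$th interval, $|H_K|\le|H_K(\pi)|$ on the segment $[\pi,\pi_j]$.

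By Step 2, $B(\pi_1,\dots,\pi_K)\le A\xi_n$. The minimizer of $B$ satisfies the same bound. Take $\pi=\pi_0$ in the definition of $B$. For some $j$, the segment $\mathcal J=[\pi_0,\hat\pi_j]$ then satisfies

$$\sup_{\mathcal J}|H_K|\le|H_K(\pi_0)|+A\xi_n\le A(\varepsilon+\xi_n).$$

*Step 4: cancellation of $\omega$.* Consider the $K$th finite difference of $H_K$ across $\mathcal J$, with step $|\mathcal J|/K$. By Lemma 1, its absolute value is at least $\omega(|\mathcal J|/K)^K$. It is also at most $2^K\sup_{\mathcal J}|H_K|$. Therefore

$$\omega|\mathcal J|^K\le A(\varepsilon+\xi_n).$$

This bound on $|\mathcal J|$ is weak when $\omega$ is small, but then $b$ is nearly constant. Indeed, on $\hat{\mathcal I}$ we have $|v_d-\pi|\ge y_d\ge\nu/2$, so (11) gives $|\partial_\pi\Lambda_d(\pi,t)|\le4\nu^{-2}|\Delta_d(t)|$. By (C1),

$$16\nu^3\sum_d\int_{\mathcal T}\Delta_d^2\,dt\le\omega\le1.$$

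By the Cauchy–Schwarz inequality, $b$ is Lipschitz on $\hat{\mathcal I}$ with constant $A\omega^{1/2}$. Since $K\ge2$,

$$|b(\hat\pi_j)-b(\pi_0)|^K\le A\omega^{K/2}|\mathcal J|^K\le A\omega|\mathcal J|^K\le A(\varepsilon+\xi_n).$$

Together with Steps 1 and 2, this proves (15).

For (b), take $\varepsilon=0$. If $\omega=0$, then $b$ is constant and Step 2 suffices. If $H'(\pi_0)\ne0$, then $|H_K(\pi)|$ is at least a positive multiple of $|\pi-\pi_0|$ near $\pi_0$. Step 3 bounds $|H_K|$ on the whole of $\mathcal J$, which has $\pi_0$ as an endpoint. Hence $|\mathcal J|=O_p(n^{-1/2})$, and the Lipschitz bound on $b$ gives the claim. By Theorem 2, (M) implies one of these two cases. ∎

*Proof of Theorem 4.* (a) Section 3 gives $K$ populations with the same law of $O$ and distinct coefficients. They satisfy (C1) for small $\nu$. A list of $K-1$ numbers cannot approach all $K$ coefficients.

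(b) We apply Lemma 2 with $\sigma=1$ and $\rho=1+\eta$, for small $\eta\ge0$.

For $K=3$, take $S=(1+\eta t)e^{-t}$, $\theta=(1+\eta)/(1-\eta)$ and

$$S_{01}=S_{00}=te^{-t},\qquad S_{10}=(t-1)e^{-t},\qquad S_{11}=S^\theta+(1+\eta)te^{-t}.$$

Equation (8) holds exactly. Moreover,

$$\begin{aligned}\theta\log S&=(1+2\eta+2\eta^2)\big(-t+\eta t-\tfrac12\eta^2t^2\big)+O(\eta^3)\\&=-t-\eta t-\tfrac12\eta^2t^2+O(\eta^3)\\&=\log\{(1-\eta t)e^{-t}\}+O(\eta^3).\end{aligned}$$

Hence $S_{11}=(1+t)e^{-t}+O(\eta^3)$.

For $K=2$, take $S=e^{-(1-\eta)t}$, $\theta=1/(1-\eta)$ and

$$S_{11}=e^{-t},\qquad S_{01}=0,\qquad S_{00}=te^{-t},\qquad S_{10}=(1+\eta)te^{-t}-S.$$

Again (8) holds, and $S_{10}=(t-1)e^{-t}+O(\eta^2)$.

In both cases the curves are smooth in $(\eta,t)$, so the expansions also hold for their $t$-derivatives, uniformly on $[3,4]$. At $\eta=0$, every nonzero curve is positive and has a strictly negative derivative on $[3,4]$. For small $\eta$ and $\nu$, Lemma 2 therefore gives populations in $\mathcal P_K$. Their coefficients $\beta(\eta)=\log\theta$ satisfy $\beta'(\eta)\ge1$.

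Let $P_\eta$ be the corresponding law of $O$. Its event densities, its atoms at $W=4$ and its normalizing constant all change by a relative amount $O(\eta^K)$. Hence $\chi^2(P_\eta,P_0)=O(\eta^{2K})$. Pinsker's inequality bounds the total variation distance between $P_\eta^n$ and $P_0^n$ by $\{n\chi^2(P_\eta,P_0)/2\}^{1/2}$. We can thus choose $a>0$ so that this distance is at most $1/4$ whenever $0\le\eta\le\eta_n=an^{-1/(2K)}$.

For $l=1,\dots,4M$, put $\eta^{(l)}=l\eta_n/(4M)$. Let $\mathcal E_l$ be the event that some $\tilde\beta_j$ is at distance less than $\eta_n/(8M)$ from $\beta(\eta^{(l)})$. At most $M$ of these events occur together. So $P_0^n(\mathcal E_l)\le1/4$ for some $l$, and then $P_{\eta^{(l)}}^n(\mathcal E_l)\le1/2$.

(c) Under $P_0^n$, the confidence set contains each $\beta(\eta)$ with $0\le\eta\le\eta_n$ with probability at least $1/2$. These values fill an interval of length at least $\eta_n$. Fubini's theorem gives the claim. ∎

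## Appendix D: Proof of Theorem 5

*Step 1: the constraint.* The summands in (6) form a bounded Donsker class. They are sums and products of indicators of Vapnik–Chervonenkis classes and a bounded Lipschitz parametric class (van der Vaart and Wellner, 1996, Section 2.10). Their averages therefore converge uniformly at rate $n^{-1/2}$.

Let $\mathcal A$ be the set of $\vartheta\in\Theta$ for which all their expectations are nonnegative. The infimum of these expectations is continuous in $\alpha$, so $\mathcal A$ is compact. By (C2), it contains a neighborhood of $\vartheta_0$. With probability tending to one, the feasible set contains $\mathcal A$ and lies within any given neighborhood of it.

For $\vartheta\in\mathcal A$, we have $y_d\{\psi(\alpha,x),t\}\ge\nu$ for almost every $(t,x)$. Since $r_d\le1$ and $v_d$ is continuous, $\psi(\alpha,x)\in\mathcal I$ in almost every stratum.

*Step 2: uniqueness of the root.* For $z=(d,x)$, write $y(t,z)$ and $f(t,z)$ for $y_d$ and $f_d$ in stratum $x$, evaluated at $\pi=\psi(\alpha,x)$. Integrals in $z$ are taken against counting measure in $d$ and the cohort law of $X$. Put

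$$s^{(0)}(t)=\int e^{\boldsymbol\beta^Tz}y(t,z)\,dz,\qquad\bar f(t)=\int f(t,z)\,dz.$$

Then $U(\vartheta)=E\Psi_{12}(\vartheta)=\iint\Phi(t,z)\,\ell_\vartheta(t,z)\,dz\,dt$, where

$$\ell_\vartheta=s^{(0)}f-\bar f\,e^{\boldsymbol\beta^Tz}y.$$

By uniqueness of Fourier transforms, $U(\vartheta)=0$ if and only if $\ell_\vartheta=0$ almost everywhere. On $\mathcal A$, this says that $f/y=e^{\boldsymbol\beta^Tz}\bar f/s^{(0)}$. By (1) and (2), this holds at $\vartheta_0$.

Conversely, if it holds at $\vartheta\in\mathcal A$, then $\psi(\alpha,x)$ is a proportional point in almost every stratum. Thus $\psi(\alpha,x)=\psi(\alpha_0,x)$ almost everywhere on $\mathcal X$, and (C3) gives $\alpha=\alpha_0$. Then $(\boldsymbol\beta-\boldsymbol\beta_0)^Tz$ is almost everywhere constant, so $\boldsymbol\beta=\boldsymbol\beta_0$.

*Step 3: injectivity of the derivative.* Let $\dot U$ be the derivative of $U$ at $\vartheta_0$. Suppose that it annihilates a direction $(\dot\beta,\dot\gamma,\dot\alpha)$. Then the derivative of $\ell_\vartheta$ in that direction vanishes almost everywhere. Put $\mu_d=f_d/y_d$ and write

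$$\ell_\vartheta=s^{(0)}y\,e^{\boldsymbol\beta^Tz}\big(\mu_de^{-\boldsymbol\beta^Tz}-\bar f/s^{(0)}\big).$$

Both terms in parentheses equal $h_0(t)$ at $\vartheta_0$. It follows that

$$\dot\psi(x)\,\partial_\pi\mu_d/\mu_d-\dot\beta d-\dot\gamma^Tx$$

depends on $t$ only, where $\dot\psi(x)=\pi_0(x)\{1-\pi_0(x)\}(1,x^T)\dot\alpha$. Subtracting the cases $d=1$ and $d=0$ gives

$$\dot\psi(x)\,e^{-\beta}\varphi'(u)=\dot\beta,$$

with $\varphi$ as in (14). In a regular stratum, (14) shows that $\varphi'$ is not almost everywhere constant. Hence $\dot\psi=0$ almost everywhere on $\mathcal X$, and $\dot\beta=0$. Condition (C3) then gives $\dot\alpha=0$ and $\dot\gamma=0$. So $J=\dot U^*\dot U$ is nonsingular.

*Step 4: the expansion.* The kernel $\Psi_{12}$ and its first two derivatives in $\vartheta$ are uniformly bounded in a separable Hilbert space. The Hoeffding decomposition writes a V-statistic with such a kernel as its population value, plus an average of independent centered terms, plus a remainder with mean square $O(n^{-2})$.

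By Lipschitz continuity and compactness, $U_n$ and its derivative therefore converge uniformly in probability. The decomposition also gives

$$U_n(\vartheta_0)=\frac1n\sum_i\chi(O_i)+O_p(n^{-1}),\qquad\chi(O_1)=E\{\Psi_{12}(\vartheta_0)+\Psi_{21}(\vartheta_0)\mid O_1\}.$$

Steps 1 and 2 now imply $\hat\vartheta\to_p\vartheta_0$. With probability tending to one, $\hat\vartheta$ is interior to the feasible set, so $\dot U_n^*U_n(\hat\vartheta)=0$. A Taylor expansion and Step 3 yield

$$n^{1/2}(\hat\vartheta-\vartheta_0)=-J^{-1}n^{-1/2}\sum_i\dot U^*\chi(O_i)+o_p(1).$$

The central limit theorem gives the stated limit, with

$$\Omega=J^{-1}E\big[\{\dot U^*\chi(O)\}^{\otimes2}\big]J^{-1}.\tag{16}$$

Finally, the Lipschitz bound and the conditional variance of $\sum_j\{\Psi_{ij}(\vartheta_0)+\Psi_{ji}(\vartheta_0)\}$ given $O_i$ show that $n^{-1}\sum_i\|\hat\chi_i-\chi(O_i)\|^2=O_p(n^{-1})$. Since $\dot U_n\to_p\dot U$, we conclude that $\hat\Omega\to_p\Omega$. ∎
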